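\documentclass[10pt]{article}

\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[numbers,square,sort&compress]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}

\title{A short proof of the fixed point theorem\\ for modular restricted Boltzmann machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider $L$ restricted Boltzmann machines that inhibit one another through their hidden units and are trained on noisy labelled examples. Agliari, Lepre and Roscani recently gave a non-asymptotic bound on the mean update of one-step contrastive divergence when the weights are the class averages of the examples. We give a short, self-contained proof of their theorem. Each term of the update contains at most two spins, so the spins can be replaced by their ground-truth values at a cost proportional to the probability that a single spin is wrong. One elementary lemma bounds this probability and covers thermal, dataset and mini-batch noise together. The resulting bound is also stronger: the exponent of the dataset term is at least four times larger, its factor $L$ disappears, and the main prefactor is five times smaller.
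\end{abstract}

\section{Introduction}

Statistical mechanics sometimes tells us what a neural network should learn before any training is carried out. The standard example involves the Hopfield model (HM)~\cite{Hopfield} and the restricted Boltzmann machine (RBM), which is usually trained by contrastive divergence~\cite{Hinton}. Integrating out the Gaussian hidden units of an RBM leaves an HM whose patterns are the weight vectors~\cite{Barra}. When only noisy labelled copies of the patterns are available, this points to the class averages as the weights to be learnt. For a single machine, their asymptotic stationarity under training was established by Leonelli, Agliari, Albanese and Barra~\cite{Leonelli}; see also~\cite{Alemanno}.

Several HMs with inhibitory mutual couplings can separate a mixture of patterns into its components~\cite{Networks}, and the dual of such a network is a modular RBM. For this machine, Agliari, Lepre and Roscani~\cite[Theorem~1]{ALR} bounded the mean update of one-step contrastive divergence (CD-1) at the class averages by four explicit terms. Their proof, the only one we know of, uses seven lemmas. It first integrates out the sampling, which gives a formula in hyperbolic tangents with a diagonal correction. It then isolates an event on which the $L$ relevant class averages are all accurate at a given site, controls the hyperbolic tangents on and off this event, and expands their products into four parts.

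In this work we show that these steps can be dispensed with, thanks to two observations. First, if the sampled spins are left in place, each of them \emph{equals} its ground-truth value except with small probability, and so does a product of two of them, however they are correlated. Second, the conditional probability of a wrong spin is dominated by an exponential of the local field. Since the field is linear in the noise of the examples, this exponential can be averaged directly.

We retain from~\cite{ALR} the two facts that make the theorem true: the mean field has margin at least $1-\lambda(L-1)$, and, for exact spins, the two phases of CD-1 cancel up to the overlaps between patterns. Our probabilistic tools are classical. They are Hoeffding's bound on exponential moments, his use of convexity for averages of dependent variables~\cite{Hoeffding} (see also~\cite{Janson}), and the inequality $\min\{1,y\}\le y^{s}$ for $s\in[0,1]$, which underlies the Chernoff bound in hypothesis testing~\cite{Chernoff,HellmanRaviv}. The estimate for a majority vote is the same as in~\cite{Alemanno,ALR}.

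The paper is organised as follows. Section~\ref{sec:model} recalls the model. Section~\ref{sec:results} describes the learning rule, states the theorem and compares it with the original. Section~\ref{sec:concl} concludes. The whole proof, which relies on no result of~\cite{ALR}, is in Appendix~\ref{app:proofs}.

\section{The Model}\label{sec:model}

The setting is that of~\cite{ALR}. There are $L$ modules, each with $N$ binary neurons. Their interaction is described by the $L\times L$ matrix $\bm g$ with $g_{aa}=1$ and $g_{ab}=-\lambda$ for $a\ne b$, where $\lambda\ge0$ and $\Lambda:=\lambda(L-1)<1$. Thus
\begin{equation}\label{eq:g}
|g_{ab}|\le1,\qquad \sum_{b=1}^L|g_{ab}|=1+\Lambda,\qquad \sum_{b=1}^L g_{ab}^2=1+\lambda\Lambda\le(1+\Lambda)^2 .
\end{equation}
The $K\ge L$ \emph{archetypes} $\bm\xi^1,\dots,\bm\xi^K\in\{-1,+1\}^N$ have independent uniform entries. Each is observed through $M$ \emph{examples}
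\begin{equation}
\eta_i^{\mu,m}:=\xi_i^\mu\chi_i^{\mu,m},\qquad m=1,\dots,M,
\end{equation}
where the signs $\chi_i^{\mu,m}$ have mean $r\in(0,1]$ and are independent of each other and of $\bm\xi$. The class averages and the dataset entropy are
\begin{equation}
\bar\eta_i^\mu:=\frac1{rM}\sum_{m=1}^M\eta_i^{\mu,m},\qquad \rho:=\frac{1-r^2}{Mr^2}.
\end{equation}
In particular,
\begin{equation}\label{eq:eta}
\E_{\bm\chi}[\bar\eta_i^\mu]=\xi_i^\mu,\qquad |\bar\eta_i^\mu|\le 1/r .
\end{equation}

\subsection{Equivalence with restricted Boltzmann machines}

In the modular RBM, module $a$ has a visible layer $\bm\sigma^a\in\{-1,+1\}^N$ and a hidden layer $\bm z^a\in\mathbb R^K$. At inverse temperature $\beta$, a configuration has Gibbs weight $e^{-\beta\mathcal H}$, with
\begin{equation}\label{eq:H}
\mathcal H(\bm\sigma,\bm z\mid\bm w):=-\frac1{\sqrt N}\sum_{i,\mu,a}w_i^{\mu,a}\sigma_i^az_\mu^a+\frac12\sum_{\mu,a,b}z_\mu^a(g^{-1})_{ab}z_\mu^b .
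\end{equation}
We write $\bm w=\bar{\bm\eta}$ for the choice $w_i^{\mu,a}=\bar\eta_i^\mu$ in every module. For these weights, Gaussian integration over $\bm z$ gives the supervised modular HM, whose energy is $-\frac1{2N}\sum_{\mu,a,b,i,j}g_{ab}\,\bar\eta_i^\mu\bar\eta_j^\mu\sigma_i^a\sigma_j^b$.

The machine is trained to classify. An item of the training set $\mathcal S$ consists of a tuple $\hat{\bm\mu}=(\mu_1,\dots,\mu_L)$ of \emph{distinct} labels and of one example for each of them. The labels and example indices of the items are prescribed independently of $\bm\xi$ and $\bm\chi$.

\section{Analytical Results}\label{sec:results}

We now specify one training step and bound its mean at $\bm w=\bar{\bm\eta}$.

\subsection{Learning rules}

Under \eqref{eq:H}, the visible spins given $\bm z$ follow independent logistic laws, while $\bm z$ given the spins is Gaussian. The supervised CD-1 step of~\cite{ALR} clamps both layers to the data, samples once from each of these two laws, and compares the visible--hidden products before and after. It is recalled in Algorithm~\ref{alg:cd}, where our $\bm s,\bm\sigma,\bm z$ are the $\bm\sigma',\bm\sigma'',\bm z''$ of~\cite{ALR}.

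\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The supervised CD-1 step of~\cite{ALR}}\label{alg:cd}
\KwIn{weights $\bm w$; training set $\mathcal S$; odd batch size $B$; learning rate $\epsilon>0$}
\tcc{Selection, independent of $\bm\xi$ and $\bm\chi$}
Pick an item of $\mathcal S$ at random, with labels $(\mu_1,\dots,\mu_L)$\;
For each $a$, pick without replacement a set $\mathcal B_a$ of $B$ indices of examples with label $\mu_a$\;
\tcc{Positive phase: cue and label code}
$s_i^a\leftarrow\operatorname{sign}\bigl(\sum_{m\in\mathcal B_a}\eta_i^{\mu_a,m}\bigr)$,\qquad $\hat z_\mu^a\leftarrow\sqrt N\sum_b g_{ab}\,\delta_{\mu,\mu_b}$\;
\tcc{Reconstruction}
$h_i^a\leftarrow\sum_b g_{ab}\,w_i^{\mu_b,a}$\;
Sample $\sigma_i^a=\pm1$ with probability $(1+e^{\mp2\beta h_i^a})^{-1}$, independently for each $(i,a)$\;
\tcc{Negative phase}
$z_\mu^a\leftarrow N^{-1/2}\sum_{b,j}g_{ab}\,w_j^{\mu,b}\sigma_j^b+\zeta_\mu^a$, with independent noise $\bm\zeta_\mu\sim\mathcal N(\bm0,\beta^{-1}\bm g)$\;
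\KwOut{$\Delta w_i^{\mu,a}=\epsilon\beta N^{-1/2}\bigl(s_i^a\hat z_\mu^a-\sigma_i^az_\mu^a\bigr)$}
\end{algorithm}

\subsection{Fixed point theorem}

Let $\E$ denote the average over $\bm\chi$ and over all the random choices in Algorithm~\ref{alg:cd}, including the tuple of labels, with the archetypes held fixed. Averages and probabilities over the archetypes are denoted by $\E_{\bm\xi}$ and $\PP_{\bm\xi}$.

\begin{definition}[Residual drift~\cite{ALR}]
The residual drift of a weight configuration is
\[
\mathcal G:=\frac1{\epsilon\beta}\max_{i,\mu,a}\bigl|\E[\Delta w_i^{\mu,a}]\bigr| .
\]
The configuration is a fixed point in mean of CD-1 when $\mathcal G=0$.
\end{definition}

In the next statement, \eqref{eq:original} is the bound of~\cite[Theorem~1]{ALR}, while \eqref{eq:sharp} is the stronger bound that our proof produces.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:cd} at $\bm w=\bar{\bm\eta}$, with $B$ odd and at least $B$ examples of each label available in $\mathcal S$. Set\footnote{At $r=1$, the ratios $c_1/\rho$ and $c_2/\rho$ are read through $(1-r^2)/\rho=Mr^2$. The theorem also holds at $r=1$ if they are read as $+\infty$: the variable $X$ in \eqref{eq:field} is then a constant not smaller than $1-\Lambda$, so \eqref{eq:p} holds with $p=e^{-\beta(1-\Lambda)}$.}
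\[
c_1:=\frac{(1-r^2)(1-\Lambda)^2}{8(1+\Lambda)^2},\qquad
c_2:=\frac{(1-r^2)(1-\Lambda)^2}{2(1+\lambda\Lambda)},\qquad
C:=\frac{20(1+\Lambda)}r,\qquad C':=1+\Lambda .
\]
For all $N\ge1$, $\beta>0$ and $\gamma>0$, with $\PP_{\bm\xi}$-probability at least $1-2KL\,e^{-N\gamma^2/2}$,
\begin{align}
\mathcal G&\le\frac C5\max\bigl\{e^{-\beta(1-\Lambda)},\,e^{-c_2/\rho}\bigr\}+2e^{-Br^2/2}+C'\gamma\label{eq:sharp}\\
&\le C\bigl(e^{-\beta(1-\Lambda)}+L\,e^{-c_1/\rho}\bigr)+2e^{-Br^2/2}+C'\gamma .\label{eq:original}
\end{align}
\end{theorem}

The corollary drawn in~\cite{ALR} follows with the improved constants.

\begin{corollary}\label{cor:main}
With probability at least $1-1/N$, both bounds hold with $\gamma=\sqrt{2\ln(2KLN)/N}$. Hence, at fixed $r$, $\lambda$ and $L$, the drift $\mathcal G$ tends to zero in probability as $\beta,M,B,N\to\infty$ with $\ln K=o(N)$. So does the mean update when $\epsilon\beta$ stays bounded, as it does in~\cite{ALR}. Moreover, for each $i,\mu,a$, the quantity $\E_{\bm\xi}|\E[\Delta w_i^{\mu,a}]|/(\epsilon\beta)$ obeys both bounds with $\gamma$ replaced by $N^{-1/2}$.
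\end{corollary}

The three terms of \eqref{eq:sharp} have separate origins. The first accounts for wrong reconstructed spins, whether the error is caused by the temperature or by the dataset. The second accounts for wrong spins in the cue. The third is the drift that would remain if every spin were right, and it comes from the overlaps between distinct archetypes.

\begin{remark}
By \eqref{eq:g}, $c_2/c_1=4(1+\Lambda)^2/(1+\lambda\Lambda)\ge4$. For the values $L=3$ and $\lambda=0.2$ used in the numerical check of~\cite{ALR}, this ratio exceeds $7$. The factor $L$ disappears because we estimate the local field as a whole, without asking each of its $L$ summands to be accurate.
\end{remark}

\begin{remark}
The overlap event used in~\cite[Appendix~B]{ALR} depends on the tuple $\hat{\bm\mu}$, whereas $\E$ averages over that tuple. Imposing the event for all tuples by a union bound would in general give $K(K-1)$ in place of $2KL$. Step~3 below obtains the stated factor $2KL$ by convexity, for any law of the tuple. The case of a fixed tuple is included.
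\end{remark}

\section{Conclusions}\label{sec:concl}

The fixed point theorem of~\cite{ALR} reduces to bounding the probability of error of one spin and the overlap of two archetypes. Because no correlation between spins is ever computed, the proof is unchanged if the noise of the examples is correlated across sites, provided that it keeps its law at each site. Moreover, the estimate \eqref{eq:key} holds for every fixed family of archetypes, so it also identifies the leading drift when they are structured. Like the original, the argument concerns a single step taken at $\bar{\bm\eta}$. It does not address the convergence from other initial weights that was observed numerically in~\cite{ALR}.

\appendix
\section{Proofs}\label{app:proofs}

We first prove the only auxiliary fact that is needed, and then the theorem and its corollary.

\begin{lemma}\label{lem:main}
Let $X=\sum_{k=1}^n\alpha_kx_k$, where the $x_k\in\{-1,+1\}$ are independent and the $\alpha_k$ are real constants with $v:=\sum_k\alpha_k^2>0$. Then
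\begin{equation}\label{eq:mgf}
\E\,e^{tX}\le e^{t\,\E X+t^2v/2}\qquad\text{for all }t\in\mathbb R .
\end{equation}
If moreover $\E X\ge\kappa>0$, then, for every $\beta>0$,
\begin{equation}\label{eq:err}
\PP(X\le0)\le e^{-\kappa^2/(2v)},\qquad
\E\,\frac1{1+e^{2\beta X}}\le\max\bigl\{e^{-\beta\kappa},\,e^{-\kappa^2/(2v)}\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
For a random sign $x$, the function $\varphi(t)=\ln\E\,e^{tx}$ satisfies $\varphi(0)=0$, $\varphi'(0)=\E x$ and $\varphi''=1-(\varphi')^2\le1$. Hence $\varphi(t)\le t\,\E x+t^2/2$, and \eqref{eq:mgf} follows by independence. If $\E X\ge\kappa$, this gives
\[
\E\,e^{-tX}\le e^{-t\kappa/2}\qquad\text{for }0\le t\le\kappa/v .
\]
For the first bound in \eqref{eq:err}, use $\bm1_{\{X\le0\}}\le e^{-tX}$ with $t=\kappa/v$. For the second, use
\[
\frac1{1+e^{2\beta X}}\le\min\{1,e^{-2\beta X}\}\le e^{-tX}\qquad(0\le t\le2\beta)
\]
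with $t=\min\{2\beta,\kappa/v\}$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main} and of Corollary~\ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the archetypes. Write $\PP'$ and $\E'$ for probability and expectation given also the tuple $\hat{\bm\mu}$ and the index sets $\mathcal B_a$. This conditioning does not change the law of $\bm\chi$.

\medskip
\noindent\textbf{Step 1: each spin is rarely wrong.}
Given $\bm\chi$, the event $\sigma_i^a\ne\xi_i^{\mu_a}$ has probability $(1+e^{2\beta X})^{-1}$, where
\begin{equation}\label{eq:field}
X:=\xi_i^{\mu_a}h_i^a=\sum_{b=1}^L\sum_{m=1}^M\frac{g_{ab}\,\xi_i^{\mu_a}\xi_i^{\mu_b}}{rM}\,\chi_i^{\mu_b,m}.
\end{equation}
The labels are distinct, so the $LM$ signs $\chi_i^{\mu_b,m}$ are independent. We have $\E'X=\sum_bg_{ab}\,\xi_i^{\mu_a}\xi_i^{\mu_b}\ge1-\Lambda$ and $v=(1+\lambda\Lambda)/(Mr^2)$. Therefore Lemma~\ref{lem:main} gives, for all $i$ and $a$,
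\begin{equation}\label{eq:p}
\PP'(\sigma_i^a\ne\xi_i^{\mu_a})\le p:=\max\bigl\{e^{-\beta(1-\Lambda)},\,e^{-c_2/\rho}\bigr\}.
\end{equation}
The cue $s_i^a$ differs from $\xi_i^{\mu_a}$ exactly when $\sum_{m\in\mathcal B_a}\chi_i^{\mu_a,m}<0$. The same lemma, with $\kappa=Br$ and $v=B$, gives
\begin{equation}\label{eq:q}
\PP'(s_i^a\ne\xi_i^{\mu_a})\le q:=e^{-Br^2/2}.
\end{equation}

\medskip
\noindent\textbf{Step 2: replacing the spins by the archetypes.}
The noise $\bm\zeta$ is centred and independent of $\bm\sigma$, so the definition of the update reads
\begin{equation}\label{eq:update}
\frac{\E'[\Delta w_i^{\mu,a}]}{\epsilon\beta}
=\sum_{b=1}^Lg_{ab}\Bigl(\delta_{\mu,\mu_b}\,\E'[s_i^a]-\frac1N\sum_{j=1}^N\E'\bigl[\bar\eta_j^\mu\,\sigma_i^a\sigma_j^b\bigr]\Bigr).
\end{equation}
By \eqref{eq:q}, $|\E'[s_i^a]-\xi_i^{\mu_a}|\le2q$. The total coefficient of $\E'[s_i^a]$ has modulus at most $1$, since at most one $\mu_b$ equals $\mu$. Next, $\sigma_i^a\sigma_j^b=\xi_i^{\mu_a}\xi_j^{\mu_b}$ unless one of the two spins is wrong, which has probability at most $2p$. Hence, by \eqref{eq:eta}, for every $(j,b)$, including $(i,a)$,
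\[
\Bigl|\E'\bigl[\bar\eta_j^\mu\,\sigma_i^a\sigma_j^b\bigr]-\xi_j^\mu\,\xi_i^{\mu_a}\xi_j^{\mu_b}\Bigr|
=\Bigl|\E'\bigl[\bar\eta_j^\mu\,(\sigma_i^a\sigma_j^b-\xi_i^{\mu_a}\xi_j^{\mu_b})\bigr]\Bigr|\le\frac2r\cdot2p .
\]
Insert these two estimates into \eqref{eq:update} and set $R_{\mu,\nu}:=\frac1N\sum_j\xi_j^\mu\xi_j^\nu-\delta_{\mu,\nu}$. We obtain
\begin{equation}\label{eq:key}
\biggl|\frac{\E'[\Delta w_i^{\mu,a}]}{\epsilon\beta}+\xi_i^{\mu_a}\sum_{b=1}^Lg_{ab}\,R_{\mu,\mu_b}\biggr|\le\frac{4(1+\Lambda)}r\,p+2q .
\end{equation}

\medskip
\noindent\textbf{Step 3: the overlaps.}
Let $\pi_b$ be the law of the label $\mu_b$, which does not depend on $\bm\xi$. Averaging \eqref{eq:key} over the tuple and the index sets gives
\begin{equation}\label{eq:avg}
\frac{\bigl|\E[\Delta w_i^{\mu,a}]\bigr|}{\epsilon\beta}\le\frac C5\,p+2q+\sum_{b=1}^L|g_{ab}|\,Y_{\mu,b},
\qquad Y_{\mu,b}:=\sum_{\nu=1}^K\pi_b(\nu)\,|R_{\mu,\nu}| .
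\end{equation}
Now let the archetypes be random. We have $R_{\mu,\mu}=0$, while for $\nu\ne\mu$ the overlap $R_{\mu,\nu}$ is the average of $N$ independent uniform signs. In both cases $\E_{\bm\xi}\,e^{t|R_{\mu,\nu}|}\le2e^{t^2/(2N)}$, by \eqref{eq:mgf} and $e^{t|x|}\le e^{tx}+e^{-tx}$. Markov's inequality and the convexity of the exponential then give, with $t=N\gamma$,
\[
\PP_{\bm\xi}(Y_{\mu,b}>\gamma)\le e^{-t\gamma}\sum_{\nu=1}^K\pi_b(\nu)\,\E_{\bm\xi}\,e^{t|R_{\mu,\nu}|}\le2e^{-N\gamma^2/2}.
\]
So, with probability at least $1-2KL\,e^{-N\gamma^2/2}$, all the $KL$ variables $Y_{\mu,b}$ are at most $\gamma$, and \eqref{eq:avg} yields \eqref{eq:sharp}. Since $c_2\ge c_1$, \eqref{eq:original} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For the stated $\gamma$ the exceptional probability is at most $1/N$, and each term of \eqref{eq:sharp} vanishes in the stated limit, whatever the relative rates. For the last claim, average \eqref{eq:avg} over $\bm\xi$ and use $\E_{\bm\xi}|R_{\mu,\nu}|\le(\E_{\bm\xi}R_{\mu,\nu}^2)^{1/2}\le N^{-1/2}$.
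\end{proof}

\end{document}
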